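# The Exact Expected Distortion of Two-Candidate Elections with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Distortion compares the social cost of the elected candidate with that of the best one. Ghodsi, Latifian and Seddighin studied it for majority elections between two candidates in a metric space, where a voter at distances $a$ and $b$ from the candidates turns out independently with probability $(|a-b|/(a+b))^\beta$. Let $D^*_\beta$ be the worst-case distortion of the candidate with more expected votes. They bounded the expected distortion by $(1+2\alpha)D^*_\beta$, provided that both candidates expect sufficiently many votes, depending on $\alpha$.

For every $\beta\in(0,1]$, we prove the tight bound $D^*_\beta$ for every such election with at least two voters. It follows that the worst case over all sizes is exactly $\max\{1+\beta,D^*_\beta\}$, which confirms their conjectured value $2$ for $\beta=1$. We also reduce $D^*_\beta$ to an explicit equation in one variable, and show that the worst case for $n$ voters is $D^*_\beta-(\kappa_\beta+o(1))\sqrt{(\ln n)/n}$ with an explicit $\kappa_\beta>0$.

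## 1 Introduction

In a spatial election, voters and candidates are points of a metric space, and a voter's cost for a candidate is the distance between them. Ballots reveal little about these distances, so the winner need not minimize the total cost. The ratio of the winner's total cost to the minimum is called the distortion.

For two candidates, the majority rule has worst-case distortion $3$ [3]. To approach this value, put the candidates at $0$ and $1$, a bare majority just to the left of $1/2$, and everyone else at $1$. The voters who decide this election hardly care about its outcome. Ghodsi, Latifian and Seddighin [7] showed that large elections behave much better when such voters tend to stay home.

Random turnout also creates a new source of loss, since the better candidate can lead in expectation and still lose. Consider a single voter at $1+\varepsilon$. She rarely abstains, but when she does, a coin toss may elect a candidate who is about $1/\varepsilon$ times worse for her. Because of this effect, the bound of [7] on the expected distortion has a multiplicative loss and needs many expected votes on both sides. This raises the following question:

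> How many voters are needed before the randomness of turnout stops increasing the worst-case distortion?

We show that, in the model of [7], two voters suffice.

### 1.1 Abstention

Spatial theories of turnout, which go back to Downs [5], recognize two reasons for abstaining. A voter may be nearly indifferent between the candidates, or she may be far from both. Kirchgässner [11] captures both with the relative difference $t=|a-b|/(a+b)$ of her two distances, and takes $t$ as her probability of voting. The model of [7] uses $t^\beta$, so smaller values of $\beta$ describe more eager voters. Our main theorem covers every turnout function $f$ with $f(0)=0$ and $f(t)\ge t$.

### 1.2 Our Work

All our results concern two candidates, the majority rule with fair tie-breaking, and arbitrary metric spaces. Theorem 4.1 of [7] bounds the expected distortion by $(1+2\alpha)D^*_\beta$ when each candidate expects at least
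$$\frac{(\alpha+1)^3}{\alpha^2(\alpha-\sqrt{\alpha+1})^2}$$
votes. To our knowledge, this is the best previous bound for the model. For $\beta\in(0,1]$ we prove the following.

- **A tight bound.** Every election with at least two voters has expected distortion at most $D^*_\beta$, and no smaller constant is possible (Theorem 4.1). For $\beta=1$ the bound is $(5+4\sqrt2)/7\approx1.522$. In comparison, [7] obtains about $1.83$ when each candidate expects $148$ votes.
- **The worst case over all sizes.** It equals $\max\{1+\beta,D^*_\beta\}$ (Corollary 4.7). For $\beta=1$ this is $2$, as conjectured in [7].
- **The value of $D^*_\beta$.** In [7] it is the optimum of a nonconvex program, and a closed form is left open. We give one for $1/3\le\beta\le\beta_1\approx0.846$, and a monotone equation in one variable for the other values (Theorem 3.1).
- **The dependence on size.** We determine the leading term of the gap between $D^*_\beta$ and the worst expected distortion with $n$ voters (Theorem 5.1).

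The main proof avoids concentration. We bound the excess cost of the worse candidate by the expected margin against that candidate, and the variance of the margin in terms of the optimal social cost. A moment inequality that uses the integrality of the margin connects the two.

### 1.3 Related Work

Distortion was introduced by Procaccia and Rosenschein [12], and its metric version by Anshelevich, Bhardwaj and Postl [3]. Under full participation, Gkatzelis, Halpern and Shah [8] attained the optimal deterministic value $3$ for any number of candidates. Charikar, Ramakrishnan, Wang and Wu [4] went below $3$ by a constant using randomization.

Several papers let the strength of a preference affect the outcome. Abramowitz, Anshelevich and Zhu [2] show that the optimal deterministic distortion for two candidates is $\sqrt2$ when exact distance ratios are reported. Abbaszadeh et al. [1] study ballots that carry preference intensities. Goyal and Sarmasarkar [9] let voters rank candidates randomly, with probabilities determined by distance ratios. Their analysis solves a fractional program for the expected votes and then applies concentration inequalities.

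We use several ideas from these works.

- The two-point shape of the worst election, the one-voter example, and the idea of moving a voter while preserving her turnout probability come from [7].
- Our certificates are Lagrange multipliers for the program in [7]. Similar charging and duality arguments appear in [2, 9, 10].
- The instance that gives the lower bound $\sqrt2$ in Lemma 3.4 is that of [2].
- Lemma 4.6 adapts the classical Cauchy–Schwarz proof of Cantelli's inequality.

## 2 Preliminaries

An election $\xi$ has $n\ge1$ voters and two candidates $\ell$ and $r$ in a metric space. Voters may share locations. The candidates are at distinct points, and we scale their distance to $1$. The candidate with more votes wins, and a fair coin breaks ties, including the tie in which nobody votes.

Let $a_i$ and $b_i$ be the distances from voter $i$ to $\ell$ and $r$. Put $u_i=a_i+b_i$ and $t_i=|a_i-b_i|/u_i$. The triangle inequality gives
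$$u_i\ge1,\qquad u_it_i\le1.\tag{1}$$
Let $L=\{i:a_i\le b_i\}$ and $R=\{i:a_i>b_i\}$. Then $b_i=u_i(1+t_i)/2$ for $i\in L$, and $b_i=u_i(1-t_i)/2$ for $i\in R$.

Two families of points on the line, with $\ell$ at $0$ and $r$ at $1$, will be used throughout. They form the regions $\mathsf B$ and $\mathsf D$ of [7].

| Point | Location | $t_i$ | $a_i-b_i$ | $b_i$ |
|---|---|---|---|---|
| $\mathsf B(s)$, $0\le s\le1$ | $(1-s)/2$ | $s$ | $-s$ | $(1+s)/2$ |
| $\mathsf D(t)$, $0<t\le1$ | $(1+t)/(2t)$ | $t$ | $1$ | $(1-t)/(2t)$ |

### 2.1 Voting Behavior of Individuals

**Definition 2.1.** A turnout function $f:[0,1]\to[0,1]$ is *admissible* if $f(0)=0$ and $f(t)\ge t$ for all $t$.

Each voter independently votes for her closer candidate with probability $p_i=f(t_i)$, and otherwise abstains. The model of [7] is $f(t)=t^\beta$, for which we write the subscript $\beta$ in place of $f$. We take $\beta\in(0,1]$, since $\beta=0$ is the classical case of full participation.

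Let $Z_i$ be $1$, $-1$ or $0$ according as voter $i$ votes for $r$, votes for $\ell$, or abstains. Write
$$\mu_i=\mathbb E Z_i,\qquad Z=\sum_iZ_i,\qquad\mu=\mathbb EZ,\qquad V=\operatorname{Var}Z=\sum_ip_i(1-p_i).$$
The winning probabilities are $P_\ell=\mathbb P(Z<0)+\frac12\mathbb P(Z=0)$ and $P_r=1-P_\ell$.

### 2.2 Expected Winner and Expected Distortion

The social costs are $\mathbf{sc}(\ell)=\sum_i a_i$ and $\mathbf{sc}(r)=\sum_i b_i$. The distortion $D(x)$ of a candidate $x$ is $\mathbf{sc}(x)$ divided by the smaller social cost. If the smaller cost is zero, the optimal candidate wins surely, and we assign the election distortion $1$.

An *expected winner* is a candidate with the largest expected number of votes. The *expected distortion* is
$$\bar D_f(\xi)=P_\ell D(\ell)+P_rD(r).$$
Let $D^*_f$ be the supremum of the distortion of an expected winner over all elections. Let $\bar D^*_f$ be the supremum of $\bar D_f(\xi)$ over all elections, and $\bar D^*_{f,n}$ its supremum over elections with $n$ voters.

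We abbreviate $C=\mathbf{sc}(r)$ and $G=\mathbf{sc}(\ell)-\mathbf{sc}(r)$. When $r$ is optimal and $C>0$,
$$D(\ell)=1+G/C,\qquad\bar D_f(\xi)=1+P_\ell\,G/C.\tag{2}$$

## 3 Distortion of the Expected Winner

The main result of this section evaluates $D^*_\beta$. The lemmas behind it hold for every admissible $f$ and are used again in Sections 4 and 5.

**Theorem 3.1.** *Let $\beta_1\approx0.846$ be the unique root in $(1/\sqrt2,1)$ of $\big(\frac{\beta^2}{1-\beta^2}\big)^\beta=\frac{1+\beta}\beta$. For $\beta\in(0,1]$ we have $D^*_\beta=\frac{1+g}{1-g}$, where $g\in(0,1)$ is uniquely determined by*
$$
\begin{aligned}
\frac{g^{1-\beta}}{1-g}&=\beta^\beta(1-\beta)^{1-\beta}&&\text{if }0<\beta\le\tfrac13,\\
g&=\frac{\beta^{2\beta}(1-\beta)^{1-\beta}}{(1+\beta)^{1+\beta}}&&\text{if }\tfrac13\le\beta\le\beta_1,\\
g^\beta(1+g)&=\frac{\beta^\beta}{(1+\beta)^{1+\beta}}&&\text{if }\beta_1\le\beta\le1.
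\end{aligned}
$$
*Moreover, $D^*_\beta\ge\sqrt2$, with equality exactly when $\beta=1/\sqrt2$.*

For example, $D^*_{1/3}=5/3$ and $D^*_1=(5+4\sqrt2)/7$. The latter is the value found in [7], where the minimum over $\beta$ was located numerically.

The idea of the proof is to assign a price $\lambda$ to an expected vote and then consider each voter separately.

**Definition 3.2.** A pair $(\delta,\lambda)$ with $\delta>0$ and $0<\lambda\le1+\delta$ is a *certificate* for $f$ if, for all $s,t\in(0,1]$,
$$1-\delta\,\frac{1-t}{2t}\le\lambda f(t),\qquad\lambda f(s)\le s+\delta\,\frac{1+s}2.\tag{3}$$

We need two lemmas, whose proofs appear in Section 3.2.

**Lemma 3.3.** *Let $(\delta,\lambda)$ be a certificate for an admissible $f$. In every election, each voter has*
$$\varepsilon_i:=\lambda\mu_i+\delta b_i-(a_i-b_i)\ge0.$$
*Equality holds exactly when her distances are those of a point $\mathsf D(t)$ or $\mathsf B(s)$, with $s,t\in(0,1]$, at which the corresponding inequality in (3) is tight. In particular,*
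$$G=\delta C+\lambda\mu-\sum_i\varepsilon_i\le\delta C+\lambda\mu.\tag{4}$$

For $s,t\in(0,1]$, define
$$\Delta(s,t)=\frac{f(s)-sf(t)}{f(s)\frac{1-t}{2t}+f(t)\frac{1+s}2}.$$
Rearranging shows that, for every $\delta>0$,
$$\Delta(s,t)\le\delta\iff\frac{1-\delta(1-t)/(2t)}{f(t)}\le\frac{s+\delta(1+s)/2}{f(s)}.\tag{5}$$

**Lemma 3.4.** *Let $f$ be admissible and let $\delta=\sup_{s,t}\Delta(s,t)$. Then $\sqrt2-1\le\delta\le2$, some pair $(\delta,\lambda)$ is a certificate, and $D^*_f=1+\delta$. Furthermore, there are arbitrarily large elections on the line with expected distortion arbitrarily close to $D^*_f$.*

### 3.1 The Exact Value of $D^*_\beta$

*Proof of Theorem 3.1.* Let $\delta=D^*_\beta-1$ and $g=\delta/(2+\delta)$, so that $D^*_\beta=(1+g)/(1-g)$. The two numerators in (5) equal $(1+\delta/2)(1-g/t)$ and $(1+\delta/2)(s+g)$. For $x\in(0,1)$, put
$$M(x)=\max_{0<t\le1}(1-x/t)\,t^{-\beta},\qquad N(x)=\min_{0<s\le1}(s+x)\,s^{-\beta}.$$
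Differentiation shows that the unique optimizers are
$$t(x)=\min\Big\{1,\frac{(1+\beta)x}\beta\Big\},\qquad s(x)=\min\Big\{1,\frac{\beta x}{1-\beta}\Big\},$$
where $s(x)=1$ if $\beta=1$. Hence
$$
M(x)=\begin{cases}1-x,&x\ge\frac\beta{1+\beta},\\[2pt] \dfrac{\beta^\beta x^{-\beta}}{(1+\beta)^{1+\beta}},&x\le\frac\beta{1+\beta},\end{cases}
\qquad
N(x)=\begin{cases}1+x,&x\ge\frac{1-\beta}\beta,\\[2pt] \dfrac{x^{1-\beta}}{\beta^\beta(1-\beta)^{1-\beta}},&x\le\frac{1-\beta}\beta.\end{cases}
$$
Both functions are continuous, $M$ is strictly decreasing, and $N$ is strictly increasing. By Lemma 3.4 and (5), applied with $2x/(1-x)$ in place of $\delta$, we have $g\le x$ exactly when $M(x)\le N(x)$. Therefore $M(g)=N(g)$, and $g\ge x$ exactly when $M(x)\ge N(x)$. It remains to decide which branches apply at $g$.

First take $x=\beta/(1+\beta)$. If $\beta\ge1/\sqrt2$, then $M(x)=1-x<1+x=N(x)$. If $\beta<1/\sqrt2$, then
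$$\frac{M(x)}{N(x)}=\frac{1-\beta}\beta\Big(\frac{\beta^2}{1-\beta^2}\Big)^\beta.$$
This ratio equals $1$ at $\beta=1/3$, and its logarithmic derivative is $\ln\frac{\beta^2}{1-\beta^2}+\frac1{1+\beta}-\frac1\beta<0$. Thus $g\ge\beta/(1+\beta)$ exactly when $\beta\le1/3$.

Next take $x=(1-\beta)/\beta$. For $\beta\le1/2$ we have $x\ge1>g$, and for $\beta=1$ we have $x=0<g$. For $1/2<\beta\le1/\sqrt2$, again $M(x)=1-x<N(x)$. For $1/\sqrt2<\beta<1$,
$$\frac{M(x)}{N(x)}=\frac\beta{1+\beta}\Big(\frac{\beta^2}{1-\beta^2}\Big)^\beta,$$
which increases strictly from a value below $1$ to infinity. Thus $g\ge(1-\beta)/\beta$ exactly when $\beta\ge\beta_1$.

Substituting the appropriate branches in $M(g)=N(g)$ gives the three equations. Each has a left side that is strictly increasing in $g$.

Finally, $D^*_\beta\ge\sqrt2$ by Lemma 3.4. Equality means that $M(x)=N(x)$ for $x=(\sqrt2-1)^2$. For this $x$, the two functions being optimized agree at $s=t=\sqrt2-1$. So equality holds exactly when $t(x)=s(x)=\sqrt2-1$, that is, when $\beta=1/\sqrt2$. ∎

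For later use, set $t_*=t(g)$ and $s_*=s(g)$. The proof shows that $\lambda=(1+\delta/2)M(g)$, and that the inequalities in (3) are tight exactly at $t_*$ and $s_*$. These two numbers are not both $1$, since $1-g\ne1+g$.

### 3.2 Certificates

*Proof of Lemma 3.3.* For $i\in L$,
$$\varepsilon_i=u_i\Big(t_i+\delta\,\frac{1+t_i}2\Big)-\lambda f(t_i).$$
This is positive if $t_i=0$. Otherwise it is nonnegative by (1) and (3), and it vanishes exactly when $u_i=1$ and the second inequality in (3) is tight.

For $i\in R$,
$$\varepsilon_i=\lambda f(t_i)-u_it_i\Big(1-\delta\,\frac{1-t_i}{2t_i}\Big).$$
This is positive if the bracket is nonpositive. Otherwise it is nonnegative by (1) and (3), and it vanishes exactly when $u_it_i=1$ and the first inequality in (3) is tight. Summing over the voters gives (4). ∎

*Proof of Lemma 3.4.* Substitution gives $\Delta(\sqrt2-1,\sqrt2-1)=\sqrt2-1$. Since $f(t)/f(s)\ge t$, we also have $\Delta(s,t)\le2/(1/t-1+t)\le2$.

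Let $\lambda=\inf_s\,(s+\delta(1+s)/2)/f(s)$. By (5), both inequalities in (3) hold. Taking $s=t=1$ in them gives $1\le\lambda\le1+\delta$, so $(\delta,\lambda)$ is a certificate.

Name the candidates so that $r$ is optimal. If $\ell$ is an expected winner, then $\mu\le0$, and (4) gives $D(\ell)\le1+\delta$. Hence $D^*_f\le1+\delta$.

Conversely, fix $s,t$ with $\Delta(s,t)>0$. Place $\lceil hf(t)+h^{2/3}\rceil$ voters at $\mathsf B(s)$ and $\lfloor hf(s)\rfloor$ voters at $\mathsf D(t)$, and let $h\to\infty$. Then $G/C\to\Delta(s,t)$, $\mu\le-f(s)h^{2/3}$ and $V=O(h)$. So $\ell$ is the expected winner, and $P_\ell\to1$ by Chebyshev's inequality. By (2), both $D(\ell)$ and the expected distortion tend to $1+\Delta(s,t)$. Taking the supremum over $s,t$ completes the proof. ∎

## 4 Expected Distortion

We now state the main result of the paper.

**Theorem 4.1.** *Let $f$ be admissible; for example, let $f(t)=t^\beta$ with $\beta\in(0,1]$. Every election $\xi$ with at least two voters, in any metric space, satisfies*
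$$\bar D_f(\xi)\le D^*_f.$$
*The constant cannot be lowered, even on the line. The inequality remains true if the voters' decisions are only pairwise independent.*

Throughout this section, $(\delta,\lambda)$ is the certificate from Lemma 3.4. Thus $\delta=D^*_f-1\ge\sqrt2-1>2/5$.

**Definition 4.2.** An election is *bad* if $P_\ell G>\delta C$. It is *standard* if it lies on the line and consists of $k\ge1$ voters at points $\mathsf B(\cdot)$ and $m\ge1$ voters at points $\mathsf D(\cdot)$.

By (2), we must show that no election with $n\ge2$ is bad. The first two lemmas reduce this to standard elections. They are proved in Section 4.2.

**Lemma 4.3.** *If $n\ge2$ and $L=\emptyset$, then $P_\ell G\le\frac25C$.*

**Lemma 4.4.** *If some election with $L\ne\emptyset$ is bad, then some standard election is bad.*

The next two lemmas relate the variance to the social cost and to the odds that $\ell$ wins. They are proved in Section 4.3.

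**Lemma 4.5.** *In a standard election, the quantity $H=\delta C/\lambda$ satisfies*
$$H\ge\frac9{64}\sum_{i\in R}\frac{1-p_i}{p_i}+\frac18\sum_{i\in L}(1+p_i)\tag{6}$$
*and*
$$V\le4H+\frac\mu2-\frac k4-\frac{3m}8.\tag{7}$$

**Lemma 4.6.** *Let $Z$ be an integer-valued random variable with mean $\mu>0$ and finite variance $V$, and let*
$$\rho=\frac{\mathbb P(Z<0)+\frac12\mathbb P(Z=0)}{\mathbb P(Z>0)+\frac12\mathbb P(Z=0)}.$$
*If $\mu\le2$, then $4\mu\rho\le V+1-\mu/2$. If $\mu\ge2$, then $\mu(\mu+2)\rho\le V$.*

*Proof of Theorem 4.1.* Tightness is part of Lemma 3.4. By Lemmas 4.3 and 4.4, it suffices to show that a standard election is not bad. If $\mu\le0$, this follows from (4). Assume $\mu>0$, so that $P_r>0$, and put $\rho=P_\ell/P_r$. We claim that
$$\mu\rho\le H.\tag{8}$$
The claim says that $\lambda\mu P_\ell\le\delta CP_r$. Together with (4), it gives the required inequality
$$P_\ell G\le\delta CP_\ell+\lambda\mu P_\ell\le\delta C.$$
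We prove (8) in three cases.

**Case I ($m=1$).** Here $Z\le1$ and $\mu\le1$. Given $Z$, candidate $\ell$ wins with probability at most $(1-Z)/2$. Hence $P_\ell\le(1-\mu)/2$ and $\rho\le(1-\mu)/(1+\mu)$.

Let $p$ be the turnout probability of the single voter in $R$. By (6) and $k\ge1$,
$$8H\ge(1-p)+1+\sum_{i\in L}p_i=2-\mu.$$
Since $(1+\mu)(2-\mu)\ge2\ge8\mu(1-\mu)$, we obtain
$$\mu\rho\le\frac{\mu(1-\mu)}{1+\mu}\le\frac{2-\mu}8\le H.$$

**Case II ($m\ge2$ and $\mu\le2$).** Now $k/4+3m/8\ge1$. Lemma 4.6 and (7) give
$$4\mu\rho\le V+1-\mu/2\le4H.$$

**Case III ($\mu>2$).** We have $m\ge\mu$ and $k\ge1$, and (6) gives $H\ge1/8$. Lemma 4.6 and (7) give
$$\mu(\mu+2)\rho\le V\le4H+\frac{\mu-2}8\le(\mu+2)H.$$

This proves (8). Independence enters the upper bound only through the formula for $V$ and, in Lemma 4.3, through the probability that two given voters both abstain. Pairwise independence suffices for both. ∎

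### 4.1 A Tight Bound on $\bar D^*_\beta$

Only elections with a single voter remain, and they can be evaluated directly.

**Corollary 4.7.** *For every $\beta\in(0,1]$,*
$$\bar D^*_\beta=\max\{1+\beta,\ D^*_\beta\}.$$
*In particular, $\bar D^*_1=2$.*

*Proof.* By Theorem 4.1, the supremum over $n\ge2$ is $D^*_\beta$. Consider a single voter with relative difference $t$. If $t\in\{0,1\}$, the expected distortion is $1$. Otherwise the worse candidate wins with probability $(1-t^\beta)/2$, and (2) gives
$$\bar D_\beta(\xi)=1+\frac{1-t^\beta}2\cdot\frac{2t}{1-t}=1+\frac{t-t^{1+\beta}}{1-t}.$$
By convexity, $t^{1+\beta}\ge1-(1+\beta)(1-t)$, so this is at most $1+\beta$. It tends to $1+\beta$ as $t\to1$. The last assertion follows from $D^*_1<2$. ∎

For $\beta=1$, the corollary also shows that the hypothesis $n\ge2$ in Theorem 4.1 cannot be dropped.

### 4.2 Valid Displacements

We first treat the elections in which everyone prefers $r$. In all other elections we move or delete voters in a way that preserves badness.

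*Proof of Lemma 4.3.* Order the voters so that $t_1\ge t_2\ge\dots\ge t_n>0$. Candidate $\ell$ can win only if everyone abstains. Since $p_i\ge t_i$,
$$P_\ell\le\tfrac12(1-t_1)(1-t_i)\qquad\text{for each }i\ge2.$$
Recall that $a_i-b_i=u_it_i$ and $b_i=u_i(1-t_i)/2$. For $i\ge2$, it follows that
$$P_\ell(a_i-b_i)\le(1-t_1)\,t_i\,b_i\le(1-t_1)\,t_1\,b_i\le\tfrac14b_i.$$

For the first voter, note that for all $t>0$,
$$(1-t)\Big(1-\frac2{5t}\Big)=\frac75-t-\frac2{5t}\le\frac75-2\sqrt{\frac25}<\frac3{20}.$$
Together with $0<u_1t_1\le1$, this gives
$$(1-t_1)u_1t_1=\frac45b_1+u_1t_1(1-t_1)\Big(1-\frac2{5t_1}\Big)\le\frac45b_1+\frac3{20}.$$
Since $(1-t_2)/2\le\min\{1/2,b_2\}$, we get
$$P_\ell(a_1-b_1)\le\frac{1-t_2}2\Big(\frac45b_1+\frac3{20}\Big)\le\frac25b_1+\frac3{20}b_2.$$
Sum over all voters and use $\frac14+\frac3{20}=\frac25$. ∎

*Proof of Lemma 4.4.* Let $P$ be the probability that $\ell$ wins the given election, and keep this number fixed. Put $e_i=P(a_i-b_i)-\delta b_i$, so that $\sum_ie_i>0$. Multiplying both distances of a voter by a positive factor multiplies $e_i$ by that factor. It changes neither her preference nor her turnout probability.

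Build an election on the line as follows.

1. Move each $i\in L$ to $\mathsf B(t_i)$. This multiplies her distances by $1/u_i\le1$. Since $e_i\le0$, her term does not decrease.
2. Move each $i\in R$ with $e_i>0$ to $\mathsf D(t_i)$. This multiplies her distances by $1/(u_it_i)\ge1$, so her term does not decrease.
3. Delete each $i\in R$ with $e_i\le0$.

Use primes for the new election. The sum of the terms has not decreased, so $PG'>\delta C'$. In particular $G'>0$, so some voter of $R$ remains. All voters of $L$ remain, and hence the new election is standard.

Let every remaining voter make the same random decision as before. Only supporters of $r$ were deleted, so $Z'\le Z$ in every outcome, and $P'_\ell\ge P$. Therefore $P'_\ell G'\ge PG'>\delta C'$. ∎

### 4.3 Moment Bounds

*Proof of Lemma 4.5.* We bound each voter's contribution $\delta b_i/\lambda$ to $H$. Since $\lambda\le1+\delta$ and $\delta\ge2/5$, we have $\delta/(2\lambda)\ge1/7>9/64$. For $i\in R$, the inequality $p_i\ge t_i$ then gives
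$$\frac{\delta b_i}\lambda=\frac\delta{2\lambda}\cdot\frac{1-t_i}{t_i}\ge\frac9{64}\cdot\frac{1-p_i}{p_i}.$$
For $i\in L$, add $\lambda\le1+\delta$ to the second inequality in (3), which also holds at $s=0$. This gives
$$\lambda(1+p_i)\le1+\delta+t_i+\delta\,\frac{1+t_i}2\le(1+t_i)\Big(1+\frac{3\delta}2\Big)\le4\delta(1+t_i)=8\delta b_i,$$
where the last inequality uses $\delta\ge2/5$. This proves (6).

For (7), we use the identities
$$
\begin{aligned}
\frac9{16}\cdot\frac{1-p}p-p(1-p)&=\frac38-\frac p2+\frac{(p-\frac34)^2(p+1)}p,\\
\frac{1+p}2-p(1-p)&=\frac14+\frac p2+\Big(p-\frac12\Big)^2.
\end{aligned}
$$
Apply the first to the voters in $R$ and the second to those in $L$, and drop the last term of each. By (6),
$$4H-V\ge\sum_{i\in R}\Big(\frac38-\frac{p_i}2\Big)+\sum_{i\in L}\Big(\frac14+\frac{p_i}2\Big)=\frac{3m}8+\frac k4-\frac\mu2.\qquad∎$$

*Proof of Lemma 4.6.* Let $\pi_-$, $\pi_0$ and $\pi_+$ be the probabilities that $Z$ is negative, zero and positive. Since $\mu>0$, we have $\pi_+>0$. Put $x=\pi_-/\pi_+$ and $y=\pi_0/\pi_+$, so that
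$$\rho=\frac{2x+y}{2+y}.$$

Write $Z=Z^+-Z^-$ for the decomposition into positive and negative parts. By integrality, both $\mathbb EZ^-$ and $\mathbb E(Z^-)^2$ are at least $\pi_-$. Hence $\mathbb EZ^+\ge\mu+\pi_-$, and Cauchy–Schwarz gives $\mathbb E(Z^+)^2\ge(\mu+\pi_-)^2/\pi_+$. Therefore
$$V\ge\frac{(\mu+\pi_-)^2}{\pi_+}+\pi_--\mu^2=\mu^2(x+y)+2\mu x+x(\pi_-+\pi_+).$$
Since $\pi_-+\pi_+=\frac{1+x}{1+x+y}\ge\frac1{1+y}$, we obtain
$$V\ge x\Big(\mu^2+2\mu+\frac1{1+y}\Big)+\mu^2y.\tag{9}$$

If $\mu\ge2$, then $\mu^2\ge\mu(\mu+2)/2$. So (9) gives $V\ge\mu(\mu+2)(x+y/2)\ge\mu(\mu+2)\rho$.

Now let $\mu\le2$. We have
$$\mu^2+\frac1{1+y}\ge\frac{2\mu}{\sqrt{1+y}}\ge\frac{4\mu}{2+y}\qquad\text{and}\qquad2\mu\ge\frac{4\mu}{2+y}.$$
Thus (9) gives $V\ge\frac{8\mu x}{2+y}+\mu^2y$, and so
$$4\mu\rho-V\le\frac{4\mu y}{2+y}-\mu^2y=:E.$$
If $\mu\le1$, we use $2+y\ge2\sqrt{2y}$ to get
$$E\le\mu\sqrt{2y}-\mu^2y\le\frac12\le1-\frac\mu2.$$
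If $1\le\mu\le2$, then
$$E=\frac{\mu y\,(4-2\mu-\mu y)}{2+y}\le\frac{(2-\mu)^2}2\le1-\frac\mu2.\qquad∎$$

## 5 Large Elections

We return to $f(t)=t^\beta$ with independent voters, and determine how quickly the worst case approaches $D^*_\beta$. Take $\delta,\lambda,s_*,t_*$ from Section 3.1, and put $p=t_*^\beta$, $q=s_*^\beta$ and $\theta=p/(p+q)$. If a fraction $\theta$ of the voters is at $\mathsf B(s_*)$ and the rest are at $\mathsf D(t_*)$, the expected margin is zero. The variance and the cost of $r$, per voter, are then
$$v=\theta q(1-q)+(1-\theta)p(1-p),\qquad c=\theta\,\frac{1+s_*}2+(1-\theta)\,\frac{1-t_*}{2t_*}.$$
We have $v>0$ because $s_*$ and $t_*$ are not both $1$.

**Theorem 5.1.** *Fix $\beta\in(0,1]$ and let $\kappa_\beta=\lambda\sqrt v/c$. As $n\to\infty$,*
$$\bar D^*_{\beta,n}=D^*_\beta-(\kappa_\beta+o(1))\sqrt{\frac{\ln n}n}.$$

For example, $\kappa_1\approx0.795$.

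*Proof.* Write $\eta=\sqrt{(\ln n)/n}$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem [6, Section XVI.5] states that, for independent summands with $V>0$, the distribution function of $(Z-\mu)/\sqrt V$ differs from $\Phi$ by at most $KV^{-3/2}\sum_i\mathbb E|Z_i-\mu_i|^3$, where $K$ is an absolute constant. Since $|Z_i-\mu_i|\le1$, this gives
$$\big|P_r-\Phi(\mu/\sqrt V)\big|\le K/\sqrt V.\tag{10}$$

**Lower bound.** For large $n$, place $\big\lceil\theta n+\sqrt{vn\ln n}/(p+q)\big\rceil$ voters at $\mathsf B(s_*)$ and the rest at $\mathsf D(t_*)$. Then
$$\mu=-\sqrt{vn\ln n}+O(1),\qquad V=vn(1+O(\eta)),\qquad C=cn(1+O(\eta)).$$
Hence $\mu^2/V=\ln n+o(1)$. By (10) and the bound $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$, we have $P_r=O(n^{-1/2})=o(\eta)$. Every $\varepsilon_i$ is zero, so (4) gives $G/C=\delta-(\kappa_\beta+o(1))\eta$. The lower bound follows from (2).

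**Upper bound.** Fix $0<\kappa<\kappa_\beta$. Suppose that for infinitely many $n$ some election with $n$ voters has
$$P_\ell\,G/C\ge\delta-\kappa\eta.\tag{11}$$
All estimates below are for large $n$ along this sequence.

We first bound $\mu$ and $C$. By (1), $G\le n$, so (11) gives $C=O(n)$. For $i\in R$ we have $1-p_i\le1-t_i\le2b_i$, and for $i\in L$ we have $b_i\ge1/2$. In both cases $\operatorname{Var}Z_i\le2b_i$ and $\mu_i\ge1-4b_i$. Thus $V\le2C$ and $\mu\ge n-4C$.

If $\mu>0$, Chebyshev's inequality gives $P_\ell\le2C/\mu^2$, and then (11) gives $\delta/2\le2n/\mu^2$. So in all cases
$$\mu\le2\sqrt{n/\delta},\qquad C=\Theta(n).\tag{12}$$
Since $G/C\ge\delta-\kappa\eta$, identity (4) gives
$$\sum_i\varepsilon_i-\lambda\mu\le\kappa\eta C.\tag{13}$$
By (12), (13) and $\varepsilon_i\ge0$, both $|\mu|$ and $\sum_i\varepsilon_i$ are $o(n)$.

Next we locate the voters. The slack $\varepsilon_i$ is a continuous function of $(a_i,b_i)$ on the closed set $\{|a-b|\le1\le a+b\}$. It is at least $\delta b_i-1-\lambda$. By Lemma 3.3 and Section 3.1, it vanishes only at the distance pairs of $\mathsf B(s_*)$ and $\mathsf D(t_*)$. Consequently, outside any fixed neighborhood of these two pairs, $\varepsilon_i/(1+b_i)$ is bounded below by a positive constant. The voters outside the neighborhood therefore number $o(n)$ and contribute $o(n)$ to each of $\mu$, $V$ and $C$.

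Now let the neighborhood shrink. Since $\mu=o(n)$, the fraction of voters near $\mathsf B(s_*)$ must tend to $\theta$. Hence
$$V=(v+o(1))n,\qquad C=(c+o(1))n.$$

By (13),
$$\frac\mu{\sqrt V}\ge-\frac{\kappa\eta C}{\lambda\sqrt V}=-\Big(\frac\kappa{\kappa_\beta}+o(1)\Big)\sqrt{\ln n}.$$
Fix $\gamma$ with $\frac12(\kappa/\kappa_\beta)^2<\gamma<\frac12$. Since $\ln\Phi(-z)\sim-z^2/2$ as $z\to\infty$, inequality (10) gives $P_r\ge n^{-\gamma}$. On the other hand, (4) and (12) give $G/C\le\delta+O(n^{-1/2})$. Therefore
$$P_\ell\,G/C\le(1-n^{-\gamma})\big(\delta+O(n^{-1/2})\big)<\delta-\kappa\eta,$$
which contradicts (11). ∎

## 6 Future Directions

We have determined the worst-case expected distortion of two-candidate majority elections in the model of [7] for every $\beta\in(0,1]$. Three questions lie outside our results.

- Theorem 4.1 assumes $f(t)\ge t$. For less eager voters, such as $f(t)=t^\beta$ with $\beta>1$, how many voters are needed before the expected distortion is at most $D^*_f$?
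- We know $\bar D^*_{\beta,n}$ exactly for $n=1$ and asymptotically for large $n$. We have not determined its exact value for fixed $n\ge2$.
- With more than two candidates, a voter's turnout may depend on several distances, and the outcome is no longer determined by a single margin. For which voting rules does an analogue of Theorem 4.1 hold?

## References

[1] M. Abbaszadeh, A. Ansarifar, M. Latifian and M. Seddighin. Metric distortion with preference intensities. arXiv:2601.02095, 2026.

[2] B. Abramowitz, E. Anshelevich and W. Zhu. Awareness of voter passion greatly improves the distortion of metric social choice. arXiv:1906.10562, 2019.

[3] E. Anshelevich, O. Bhardwaj and J. Postl. Approximating optimal social choice under metric preferences. In *AAAI*, 2015.

[4] M. Charikar, P. Ramakrishnan, K. Wang and H. Wu. Breaking the metric voting distortion barrier. In *SODA*, 2024.

[5] A. Downs. *An Economic Theory of Democracy*. Harper, 1957.

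[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley, 1971.

[7] M. Ghodsi, M. Latifian and M. Seddighin. On the distortion value of elections with abstention. arXiv:1812.09851. Versions appeared in *AAAI* 2019 and in *Journal of Artificial Intelligence Research* 70:567–595, 2021. Theorem numbers refer to the arXiv version.

[8] V. Gkatzelis, D. Halpern and N. Shah. Resolving the optimal metric distortion conjecture. In *FOCS*, 2020.

[9] M. Goyal and S. Sarmasarkar. Metric distortion under probabilistic voting. arXiv:2405.14223, 2024.

[10] D. Kempe. An analysis framework for metric voting based on LP duality. In *AAAI*, 2020.

[11] G. Kirchgässner. Abstention because of indifference and alienation, and its consequences for party competition: A simple psychological model. Discussion paper, University of St. Gallen, 2003.

[12] A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. In *Cooperative Information Agents*, 2006.
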